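# A Short Proof That Equilibria of Simulation-Based Games Are Learnable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Areyan Viqueira, Cousins, Upfal, and Greenwald proved that a game estimated from noisy simulations recovers the equilibria of the true game with perfect recall and approximately perfect precision, with high probability. Their error bound is computed from the sample by a Rademacher average, and its proof combines the symmetrization inequality with McDiarmid's inequality. We give a proof that needs neither. Splitting the sample by sign and applying the triangle inequality reduces the error of the entire game to the errors of two individual utilities. The argument covers pure and mixed equilibria and finite and infinite games. It also lowers the constant in the confidence term from $3$ to $\sqrt2$, holds for every fixed sign vector, and extends to unbounded subgaussian noise.

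## 1 Introduction

In a **normal-form game**, several agents each select a strategy, and the resulting profile determines their utilities. A profile is an **$\epsilon$-Nash equilibrium** if no agent gains more than $\epsilon$ by deviating alone. In a **simulation-based game**, the utilities are unknown expectations, observed only through a noisy simulator. Averaging the simulator's outputs produces an **empirical game**, and one would like its equilibria to describe those of the true game.

The main result of Areyan Viqueira *et al.* [1] says that they do. Write $\mathrm E_\epsilon$ for the set of $\epsilon$-equilibria, pure or mixed. With probability at least $1-\delta$, the true game $u$ and the empirical game $\hat u$ satisfy

$$
\mathrm E_0(u)\subseteq \mathrm E_{2\epsilon}(\hat u)\subseteq \mathrm E_{4\epsilon}(u). \tag{1}
$$

The first containment is **perfect recall**, and the second is **approximately perfect precision**. Given $m$ samples of $|I|$ utilities with range $c$, one may take

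$$
\epsilon=c\sqrt{\frac{\ln(2|I|/\delta)}{2m}}
\qquad\text{or}\qquad
\epsilon=2\hat{\mathfrak R}+3c\sqrt{\frac{\ln(1/\delta)}{2m}}, \tag{2}
$$

where $\hat{\mathfrak R}$ is the empirical Rademacher average for one draw of random signs.

This result has a deterministic part and a statistical part. The deterministic part [1, Theorem 2.6] derives (1) from $\|\hat u-u\|_\infty\le\epsilon$. It amounts to one triangle inequality, and the first value in (2) amounts to a union bound. We prove both in a few lines and claim no new idea for either. The difficulty lies in the second value [1, Theorem 3.6(1)], which controls arbitrarily many utilities without a union bound. That is the step we simplify.

The existing proof introduces a second, fictitious sample, applies Jensen's inequality, and exchanges the two samples at random in order to compare expectations. It then checks a bounded-difference condition and invokes McDiarmid's martingale inequality [10] to pass from expectations to probabilities.

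Our proof works directly with the observed sample. Let $W$ be the signed sum of the sampled games, and let $A$ and $B$ be the total noise in the samples with positive and negative signs. Then

$$
m(\hat u-u)=A+B=(W+B)-(W-A).
$$

The array $W+B$ is independent of $B$. To compare its norm with that of $W$, we therefore need to control $B$ only at the one coordinate where $W+B$ is largest in absolute value. The same holds for $W-A$ and $A$, so two scalar estimates finish the proof.

*Related Work.* Tuyls *et al.* [14] proved finite-sample recall before [1], and Wellman *et al.* [16] survey the area. Cousins *et al.* [6] rederive the deterministic part from the fact that regret is 2-Lipschitz in the utilities. Section 2 makes the same observation. Their statistical bounds, like those of Mishra *et al.* [11], take a union bound over a finite game, so they do not give the second value in (2).

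Rademacher bounds go back to Koltchinskii [9], Bartlett *et al.* [3], and Bartlett and Mendelson [4]. The closest antecedent of our fixed-sign statement is the *maximal discrepancy* bound of [3], which compares two halves of a sample and is proved with McDiarmid's inequality. Pellegrina *et al.* [13] give a one-draw bound for general function families, and Pellegrina [12] obtains variance-sensitive versions from Bousquet's inequality. Arlot *et al.* [2] construct related confidence regions for Gaussian or bounded symmetric vectors. The shortest earlier proof of the one-draw bound that we know is the one in [1], which uses McDiarmid's inequality only once.

Two of our ingredients are classical. Selecting a coordinate with one sample and testing it on an independent one is the idea behind the basic lemma of Vapnik and Chervonenkis [15]. Splitting a sum by sign is a textbook way to compare the expected norms of signed and unsigned sums [7]. We have not seen the two combined to give the one-draw tail bound directly.

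*Outline.* Section 2 treats the deterministic part and Section 3 the statistical part. The new argument is the proof of Theorem 3.5. Section 4 combines them into the main theorem. For completeness, Appendix A proves the variant in [1] that uses the unobservable expected Rademacher average.

## 2 Approximation Framework

We first fix notation and show that a uniform approximation of the utilities suffices for (1).

### 2.1 Basic Game Theory

**Definition 2.1 (Normal-Form Game).** Fix a set $P$ of agents and a pure strategy set $S_p$ for each $p\in P$, and let $S\doteq\prod_p S_p$. A **game** is a real array $u=(u_p(s))_{(p,s)\in P\times S}$. A **mixed profile** assigns to each agent a distribution over its pure strategies, and $u_p$ extends to mixed profiles by taking expectations.

**Definition 2.2 ($\gamma$-Nash Equilibrium).** For $\gamma\ge0$, let $\mathrm E_\gamma(u)$ be the set of pure profiles $s$ such that
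$$u_p(t)-u_p(s)\le\gamma$$
for every agent $p$ and every pure profile $t$ that agrees with $s$ outside $p$. Define $\mathrm E^\diamond_\gamma(u)$ in the same way, with $s$ and $t$ mixed.

As in [1], games may be infinite, subject to the usual proviso that the utilities and suprema we integrate are measurable. This is no restriction when $P\times S$ is countable.

### 2.2 Approximating Equilibria

**Theorem 2.3 (Approximability of Equilibria [1]).** *If $|u_p(s)-u'_p(s)|\le\epsilon$ for all $(p,s)\in P\times S$, then*

1. $\mathrm E_0(u)\subseteq\mathrm E_{2\epsilon}(u')\subseteq\mathrm E_{4\epsilon}(u)$;
2. $\mathrm E^\diamond_0(u)\subseteq\mathrm E^\diamond_{2\epsilon}(u')\subseteq\mathrm E^\diamond_{4\epsilon}(u)$.

*Proof.* Averaging extends the hypothesis to mixed profiles. Hence every gain $u_p(t)-u_p(s)$ is within $2\epsilon$ of $u'_p(t)-u'_p(s)$, and a $\gamma$-equilibrium of either game is a $(\gamma+2\epsilon)$-equilibrium of the other. Take $\gamma=0$ and $\gamma=2\epsilon$. ∎

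## 3 Learning Framework

It remains to bound the distance between the empirical game and the true game.

### 3.1 Empirical Game Theory

**Definition 3.1 (Expected and Empirical Games).** A simulator maps a condition $x$ to a game $u(\cdot\,;x)$. Draw $x_1,\dots,x_m$ independently from a distribution $\mathscr D$, and let $U_j\doteq u(\cdot\,;x_j)$. The **expected game** and the **empirical game** are
$$u\doteq\mathbb E\,U_1,\qquad \hat u\doteq\frac1m\sum_{j=1}^mU_j .$$

The entries of a single $U_j$ may depend on one another arbitrarily. Fix $\delta\in(0,1)$, a nonempty index set $I\subseteq P\times S$, and $c>0$ such that $u_p(s;x)\in[-c/2,c/2]$ for all $x$ and all $(p,s)\in I$.

A **signed coordinate** is a map of the form $f(v)=v_p(s)$ or $f(v)=-v_p(s)$, with $(p,s)\in I$. We write
$$\|v\|\doteq\sup_{(p,s)\in I}|v_p(s)|=\sup_f f(v).$$

### 3.2 Hoeffding's Inequality

The main theorem needs only the following scalar estimate.

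**Lemma 3.2 (Hoeffding's Lemma [8]).** *If $Y$ has mean zero and takes values in an interval of length $c$, then $\mathbb E\,e^{\lambda Y}\le e^{\lambda^2c^2/8}$ for all $\lambda\ge0$.*

*Proof.* The function $\lambda\mapsto\ln\mathbb E\,e^{\lambda Y}$ and its derivative vanish at $0$. Its second derivative is the variance of $Y$ under the law reweighted by $e^{\lambda Y}$. That law is supported on the same interval, so the variance is at most $c^2/4$. Integrate twice. ∎

By independence, for each fixed signed coordinate $f$ and each $J\subseteq\{1,\dots,m\}$,

$$
\mathbb E\exp\Big(\lambda\sum_{j\in J}f(U_j-u)\Big)\le e^{\lambda^2c^2|J|/8}. \tag{3}
$$

**Theorem 3.3 (Hoeffding Bound for Finite Games).** *If $I$ is finite, then with probability at least $1-\delta$,*
$$\|\hat u-u\|\le c\sqrt{\frac{\ln(2|I|/\delta)}{2m}}.$$

*Proof.* For $t>0$, Markov's inequality and (3) with $\lambda=4t/c^2$ give $\mathbb P(f(\hat u-u)>t)\le e^{-2mt^2/c^2}$. Sum over the $2|I|$ signed coordinates, and set the total equal to $\delta$. ∎

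### 3.3 Rademacher Averages

**Definition 3.4 (One-Draw Empirical Rademacher Average).** For $\sigma\in\{\pm1\}^m$, let
$$\hat{\mathfrak R}\doteq\Big\|\frac1m\sum_{j=1}^m\sigma_jU_j\Big\|.$$

**Theorem 3.5 (One-Draw Bound for Arbitrary Games).** *Let $\sigma$ be fixed, or random and independent of the sample. Then with probability at least $1-\delta$,*
$$\|\hat u-u\|\le2\hat{\mathfrak R}+c\sqrt{\frac{\ln(1/\delta)}{m}}.$$

*Proof.* By conditioning, we may assume that $\sigma$ is fixed, with $a$ positive and $b$ negative entries. Put

$$
A\doteq\sum_{\sigma_j=1}(U_j-u),\qquad
B\doteq\sum_{\sigma_j=-1}(U_j-u),\qquad
W\doteq\sum_j\sigma_jU_j=A-B+(a-b)u .
$$

Since $m(\hat u-u)=(W+B)-(W-A)$, the triangle inequality gives

$$
m\big(\|\hat u-u\|-2\hat{\mathfrak R}\big)\le
\underbrace{\|W+B\|-\|W\|}_{Z_1}+\underbrace{\|W-A\|-\|W\|}_{Z_2}. \tag{4}
$$

Condition on the samples with positive sign, and write $\mathbb E'$ for expectation over the others. The array $v\doteq W+B=A+(a-b)u$ is now constant. Every signed coordinate $f$ satisfies $f(v)-\|W\|\le f(B)$, so by (3),

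$$
e^{\lambda f(v)}\,\mathbb E'e^{-\lambda\|W\|}\le\mathbb E'e^{\lambda f(B)}\le e^{\lambda^2c^2b/8}.
$$

Taking the supremum over $f$ and then averaging yields $\mathbb E\,e^{\lambda Z_1}\le e^{\lambda^2c^2b/8}$. Conditioning instead on the samples with negative sign makes $W-A$ constant, and gives $\mathbb E\,e^{\lambda Z_2}\le e^{\lambda^2c^2a/8}$ in the same way.

By the inequalities of Markov and Cauchy–Schwarz, with $\lambda=4t/c^2$,

$$
\mathbb P(Z_1+Z_2>mt)
\le e^{-\lambda mt/2}\sqrt{\mathbb E\,e^{\lambda Z_1}\;\mathbb E\,e^{\lambda Z_2}}
\le e^{-\lambda mt/2+\lambda^2c^2m/16}
=e^{-mt^2/c^2}.
$$

Take $t=c\sqrt{\ln(1/\delta)/m}$ and apply (4). ∎

*Remark 3.6.* The confidence term is $\sqrt2\,c\sqrt{\ln(1/\delta)/(2m)}$, so the constant $3$ in (2) becomes $\sqrt2$. With the constant $3$, this term alone is at least the Hoeffding bound unless $|I|>1/(2\delta^8)$ [1, Remark 3.7]. The corresponding threshold is now $1/(2\delta)$. At $\delta=0.1$, it falls from $5\times10^7$ to $5$. Which bound is smaller above the threshold still depends on $\hat{\mathfrak R}$.

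*Remark 3.7.* For finite $I$, the proof uses boundedness only through (3). Suppose instead that $\ln\mathbb E\,e^{\lambda f(U_1-u)}\le\psi(\lambda)$ for every signed coordinate $f$ and every $\lambda\ge 0$. The same lines give

$$
\mathbb P\big(\|\hat u-u\|>2\hat{\mathfrak R}+t\big)\le\inf_{\lambda\ge0}\exp\Big(-\frac m2\big(\lambda t-\psi(\lambda)\big)\Big).
$$

This is the Chernoff bound for a *single* utility estimated from $m/2$ samples. Two cases address extensions proposed in [1].

- For subgaussian noise, $\psi(\lambda)=\nu\lambda^2/2$, and the confidence term is $2\sqrt{\nu\ln(1/\delta)/m}$.
- For utilities with range $c$ and variance at most $\nu$, Bernstein's bound [5, Chapter 2] is $\psi(\lambda)=\nu\lambda^2/(2-2c\lambda/3)$ for $\lambda<3/c$. The confidence term is then $2\sqrt{\nu\ln(1/\delta)/m}+2c\ln(1/\delta)/(3m)$.

## 4 Learning Algorithms

The **global sampling** algorithm of [1] draws $m$ conditions and returns $\hat u$ together with one of the two values in (2). Its guarantee on equilibria is the main theorem.

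**Theorem 4.1 (Learnability of Equilibria).** *Suppose that all simulated utilities lie in $[-c/2,c/2]$, and let $I=P\times S$. Let $\sigma$ be independent of the sample, and fix one of the choices*

$$
\hat\epsilon=c\sqrt{\frac{\ln(2|I|/\delta)}{2m}}\quad(I\text{ finite}),
\qquad
\hat\epsilon=2\hat{\mathfrak R}+c\sqrt{\frac{\ln(1/\delta)}{m}}\quad(I\text{ arbitrary}).
$$

*With probability at least $1-\delta$, the following hold for all $\epsilon\ge\hat\epsilon$, and in particular for the corresponding value in (2):*

1. $\|\hat u-u\|\le\epsilon$;
2. $\mathrm E_0(u)\subseteq\mathrm E_{2\epsilon}(\hat u)\subseteq\mathrm E_{4\epsilon}(u)$;
3. $\mathrm E^\diamond_0(u)\subseteq\mathrm E^\diamond_{2\epsilon}(\hat u)\subseteq\mathrm E^\diamond_{4\epsilon}(u)$.

*Proof.* By Theorem 3.3 or Theorem 3.5, the event $\|\hat u-u\|\le\hat\epsilon$ has probability at least $1-\delta$. On this event, Theorem 2.3 applies for every $\epsilon\ge\hat\epsilon$. ∎

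Theorems 3.3 and 3.5 allow any index set, so they also apply when global sampling is run on part of a game, as in the progressive sampling algorithm of [1]. The correctness of that algorithm's pruning rules is a separate question, which we do not treat. Mishra *et al.* [11] show that regret pruning can lose the precision containment, and they supply corrected rules.

## 5 Summary and Future Directions

Finite-sample recall and precision follow from the triangle inequality, Hoeffding's lemma, and the inequalities of Markov and Cauchy–Schwarz. The proof never shows that a supremum concentrates around its mean. It shows only that adding independent centered noise is unlikely to shrink a norm by much, and this can be checked one coordinate at a time.

We do not know whether the constant $\sqrt2$ is optimal. It would also be useful to replace the known variance bound in Remark 3.7 with an empirical one by an equally short argument.

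## References

[1] E. Areyan Viqueira, C. Cousins, E. Upfal, and A. Greenwald. 2019. Learning equilibria of simulation-based games. arXiv:1905.13379.

[2] S. Arlot, G. Blanchard, and E. Roquain. 2010. Some nonasymptotic results on resampling in high dimension, I: Confidence regions. *Annals of Statistics* 38, 51–82.

[3] P. L. Bartlett, S. Boucheron, and G. Lugosi. 2002. Model selection and error estimation. *Machine Learning* 48, 85–113.

[4] P. L. Bartlett and S. Mendelson. 2002. Rademacher and Gaussian complexities: Risk bounds and structural results. *Journal of Machine Learning Research* 3, 463–482.

[5] S. Boucheron, G. Lugosi, and P. Massart. 2013. *Concentration Inequalities*. Oxford University Press.

[6] C. Cousins, B. Mishra, E. Areyan Viqueira, and A. Greenwald. 2022. Computational and data requirements for learning generic properties of simulation-based games. arXiv:2208.06400.

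[7] V. H. de la Peña and E. Giné. 1999. *Decoupling: From Dependence to Independence*. Springer.

[8] W. Hoeffding. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30.

[9] V. Koltchinskii. 2001. Rademacher penalties and structural risk minimization. *IEEE Transactions on Information Theory* 47, 1902–1914.

[10] C. McDiarmid. 1989. On the method of bounded differences. In *Surveys in Combinatorics*, 148–188.

[11] B. Mishra, C. Cousins, and A. Greenwald. 2022. Regret pruning for learning equilibria in simulation-based games. arXiv:2211.16670.

[12] L. Pellegrina. 2020. Sharper convergence bounds of Monte Carlo Rademacher averages through self-bounding functions. arXiv:2010.12103.

[13] L. Pellegrina, C. Cousins, F. Vandin, and M. Riondato. 2020. MCRapper: Monte-Carlo Rademacher averages for poset families and approximate pattern mining. In *KDD*. arXiv:2006.09085.

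[14] K. Tuyls, J. Perolat, M. Lanctot, J. Z. Leibo, and T. Graepel. 2018. A generalised method for empirical game theoretic analysis. arXiv:1803.06376.

[15] V. N. Vapnik and A. Ya. Chervonenkis. 1971. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications* 16, 264–280.

[16] M. P. Wellman, K. Tuyls, and A. Greenwald. 2024. Empirical game-theoretic analysis: A survey. arXiv:2403.04018.

## Appendix A: Bounds via the Expected Rademacher Average

Theorem 3.6(2) of [1] gives a further bound in terms of $\mathfrak R\doteq\mathbb E\,\hat{\mathfrak R}$, with uniform signs. This quantity depends on the unknown distribution $\mathscr D$, and the algorithms of [1] do not use it. Here our argument replaces only the symmetrization step. The concentration step is McDiarmid's [10], which we write out.

**Theorem A.1 (Expected Rademacher Bound).** *With probability at least $1-\delta$,*
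$$\|\hat u-u\|\le2\mathfrak R+c\sqrt{\frac{\ln(1/\delta)}{2m}}.$$
*Hence Theorem 4.1 also holds with this value of $\hat\epsilon$.*

*Proof.* Let $D\doteq\|\hat u-u\|$. For fixed $\sigma$, the arrays $W+B$ and $W-A$ are the conditional expectations of $W$ given the samples with positive and negative signs, respectively. By Jensen's inequality, $\mathbb EZ_1\le0$ and $\mathbb EZ_2\le0$. Averaging (4) therefore gives $\mathbb ED\le2\mathfrak R$.

Let $D_j\doteq\mathbb E[D\mid x_1,\dots,x_j]$. Changing one sample changes $D$ by at most $c/m$. By independence, given $x_1,\dots,x_{j-1}$, the increment $D_j-D_{j-1}$ is centered and lies in an interval of length $c/m$. Applying Lemma 3.2 conditionally for $j=m,\dots,1$ gives
$$\mathbb E\,e^{\lambda(D-\mathbb ED)}\le e^{\lambda^2c^2/(8m)}.$$
Markov's inequality with $\lambda=4mt/c^2$ yields $\mathbb P(D>\mathbb ED+t)\le e^{-2mt^2/c^2}$. Set this equal to $\delta$. The containments follow from Theorem 2.3. ∎

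The same display in [1] also asserts that $2\mathfrak R\le c\sqrt{\ln|I|/(2m)}$. We omit this auxiliary inequality because it fails as printed: for $m=|I|=1$ and constant utility $c/2$, its left side is $c$ and its right side is $0$.
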